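\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathbb T}
\newcommand{\A}{\mathbb A}
\newcommand{\E}{\mathcal E}
\newcommand{\RR}{\mathcal R}
\newcommand{\V}{\mathcal V}
\newcommand{\NN}{\mathbf N}
\newcommand{\ve}{\varepsilon}
\newcommand{\lh}{\lambda_{\rm hex}}

\title{Crystallization under strong nonlocal crowd aversion:\\ the step potential in two dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the mean-field type control model of nonlocal crowd aversion on flat two-dimensional tori, with personal space given by the indicator function of a disc. Its stationary risk is the Gross--Pitaevskii energy with the step potential of Pomeau and Rica. Above a level of aversion that does not depend on the torus, we prove that the risk is bounded below by that of a density which is exactly periodic on a triangular lattice. Equality holds only for rigid motions of this density. The bound is attained on tori compatible with the lattice and is asymptotically sharp on all large tori. As the aversion grows, the groups at the lattice sites become small regular hexagons. On compatible tori we deduce a turnpike property and a crystallization result for several crowds.

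\medskip\noindent{\bf MSC} 49N80, 35Q55, 35B25, 82D25

\noindent{\bf Keywords:} crowd aversion, mean-field type control, crystallization, supersolid, boundary layer
\end{abstract}

\section{Introduction}

Pedestrians who dislike crowding can be expected to spread out evenly. Whether a planner should make them do so depends on how crowding is measured.
\begin{itemize}
\item Under \emph{local} aversion, as in Lachapelle and Wolfram \cite{LW}, a pedestrian pays for the density at its own position.
\item Under \emph{nonlocal} aversion, as in Aurell and Djehiche \cite{AD}, it pays for the mass in a personal space, ideally a disc around it.
\end{itemize}
The simulations in \cite{AD} indicate that the nonlocal crowd gathers more densely and runs a lower risk. The sufficient maximum principle proved there needs a convex risk. The Fourier transform of the indicator of a disc changes sign, so convexity fails for the very kernel that motivates the model. This paper determines the optimal stationary crowd for that kernel when the aversion level $\gamma$ is large. Table~\ref{tab} gives the outcome for a personal space of radius one.

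\begin{table}[ht]
\centering
\begin{tabular}{l|l|l}
& Local & Nonlocal, $\gamma\to\infty$\\ \hline
Optimal density & uniform & periodic on a triangular lattice\\
Groups & none & regular hexagons, size of order $\gamma^{-1/3}$\\
Risk per unit time & $\pi\gamma$ & $(\sqrt3/2+o(1))\gamma$
\end{tabular}
\caption{The stationary optimum on a torus compatible with the lattice.}\label{tab}
\end{table}

The stationary risk is also known in physics. It is the nonlocal Gross--Pitaevskii energy, for which Gross \cite{Gr} suggested periodic ground states in 1957. With the step potential it is the supersolid model of Pomeau and Rica \cite{PR}. Aftalion, Blanc and Jerrard \cite{ABJ} related its limit of infinite coupling in a fixed domain to sphere packing and to a partition problem for Dirichlet eigenvalues. S\"ut\H o \cite{Su} studied the classical model, which has no kinetic term. Lewin and Nam \cite{LN} proved, for a class of potentials containing the step, that infinite-volume ground states are not constant at high density. They state periodicity as an open problem, an instance of the crystallization conjecture. Planar crystallization theorems for point particles include \cite{HR,Th,MS}; see \cite{LD} for recent work on the liquid drop model. To our knowledge, exact periodicity at finite coupling has not been proved for the Pomeau--Rica model in the plane.

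The contributions of this paper are as follows.
\begin{itemize}
\item For the planar step potential at large but finite coupling, we prove a sharp lower bound for the energy on every flat torus. Equality holds only for one triangular crystal and its rigid motions (Theorem~\ref{thm:main}).
\item We find the asymptotic lattice spacing, shape of the groups and optimal risk.
\item On compatible tori, nearly optimal crowds are close to the crystal at all times outside a set whose measure is bounded independently of the horizon. For several crowds with equal and moderate mutual aversion, the minimizers of the potential of the game put all crowds in the same crystal.
\end{itemize}
The threshold for the coupling is not explicit. On incompatible tori we do not identify the minimizers. Unlike \cite{AD}, we do not mollify the indicator and do not confine the velocity to a prescribed compact set.

The proof involves three lengths, expressed through a parameter $\ve$ of order $\gamma^{-1/3}$. At length one the crowd solves a disc packing problem. We use the Delaunay proof of Thue's theorem \cite{CW} and charge errors to defects, as in \cite{Th}. At length $\ve$ each group minimizes a Dirichlet eigenvalue between six walls created by its neighbours, in the spirit of \cite{ABJ}. At length $\ve^{6/5}$ neighbouring groups enter each other's personal space. Their interaction in this layer is of the same order as the kinetic energy there, and its second variation has no sign. Exact periodicity rests on showing that the layer is unique and strictly stable.

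The paper is organized as follows. Section~\ref{sec:pre} contains notation and three auxiliary lemmas. The results for one crowd are in Section~\ref{sec:one} and those for several crowds in Section~\ref{sec:many}. Section~\ref{sec:proof} proves the main theorem. The auxiliary lemmas are proved in the appendix.

\section{Preliminaries}\label{sec:pre}

Let $\phi$ be the indicator function of the unit disc in $\R^2$. Functions on a flat torus $\T$ are identified with periodic functions on $\R^2$, and convolutions are taken in $\R^2$. We write
\[
[f,g]:=\int_\T(\phi*f)\,g .
\]
The vectors $n_k=(\cos\frac{k\pi}3,\sin\frac{k\pi}3)$, $k\in\mathbb Z/6\mathbb Z$, generate the triangular lattice $\A$.

For $s\in\R^6$ let $\lambda(s)$ be the first Dirichlet eigenvalue of $-\Delta$ on $P(s):=\{z:n_k\cdot z<s_k\ \forall k\}$, with $\lambda(s)=\infty$ if $P(s)$ is empty. Set
\[
\lh:=\lambda(1,\dots,1),\qquad \bar s:=\lh^{1/3},\qquad H:=P(\bar s,\dots,\bar s).
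\]
The regular hexagon $H$ has first eigenvalue $\bar\lambda=\bar s$. Its positive normalized eigenfunction, extended by zero, is $\psi$.

We need a way to move the sides of $H$. Let $S_k$ be the closed side with normal $n_k$. To each corner $S_k\cap S_{k+1}$ attach a smooth function $\chi_k$, supported within distance $\bar s/10$ of $\partial H$. Choose these functions so that the symmetries of $H$ permute them and so that, near $S_k$, $\chi_{k-1}+\chi_k=1$ and the other four vanish. For $b\in\R^6$ define $t_k\in\R^2$ by $n_k\cdot t_k=b_k$ and $n_{k+1}\cdot t_k=b_{k+1}$, and put $Y_b:=\sum_k\chi_kt_k$. Then $Y_b$ is constant near each corner, and
\begin{equation}\label{eq:Y}
n_k\cdot Y_b=b_k\quad\text{near }S_k .
\end{equation}
For small $b$ let
\[
\mathcal U_bv:=\det(I+DY_b)^{1/2}\,v\circ({\rm id}+Y_b),\qquad K_b(w):=\int|\nabla\mathcal U_b^{-1}w|^2 .
\]
The first two derivatives of $t\mapsto K_{tb}$ at $0$ are quadratic forms $K'_b$ and $K''_b$. Finally, $\tau(z):=z/\sqrt{1+|z|^2}$.

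\begin{lemma}[The hexagon]\label{lem:hex}
{\rm(i)} For all $s\in\R^6$, $\lambda(s)+\frac13\sum_ks_k\ge3\bar s$. Equality holds only if $s_k=\bar s+n_k\cdot e$ for some $e\in\R^2$.

{\rm(ii)} Let $(b,\xi)\in\R^6\times H^1_0(H)$ be nonzero, with $\int\psi\xi=0$ and $\int\big((D\tau\,Y_b)\psi^2+2\tau\psi\xi\big)=0$. Then
\[
\tfrac12K_b''(\psi)+2K'_b(\psi,\xi)+\int\big(|\nabla\xi|^2-\bar\lambda\xi^2\big)>0 .
\]
\end{lemma}

A \emph{profile pair} is a pair of positive functions on $\R$ such that $U_k(x)\le C(1+x_-)e^{-cx_+}$ and
\begin{equation}\label{eq:prof}
U_k''=V_kU_k,\quad V_k(x)=\int_{-x}^\infty U_{3-k}^2\quad(k=1,2),\qquad V_1(0)=V_2(0).
\end{equation}
Each $U_k$ is convex and decreasing. At $-\infty$ it approaches, exponentially fast together with its derivative, a line of slope $-\alpha_k<0$. A local analogue of this system appears in phase separation \cite{BLWZ}.

\begin{lemma}[The layer]\label{lem:prof}
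Let $(U,U)$ be a profile pair, with potential $V$ and slope $-\alpha$.

{\rm(i)} It is the only profile pair with $\alpha_1=\alpha_2=\alpha$.

{\rm(ii)} Let $D(\zeta):=\int_\R(\zeta'^2+V\zeta^2)$. There is $\theta\in(0,1)$ such that
\[
4\iint_{x+x'>0}(U\zeta_1)(x)\,(U\zeta_2)(x')\,dx\,dx'\ge-\theta\big(D(\zeta_1)+D(\zeta_2)\big)
\]
whenever $D(\zeta_1),D(\zeta_2)<\infty$ and $\int_0^\infty U\zeta_1=\int_0^\infty U\zeta_2$.
\end{lemma}

\begin{lemma}[Barriers]\label{lem:bar}
Write $z=(X,y)$, and let $0<\delta\le r\le\frac12$ and $A\ge1$. The following hold with $c,C>0$ depending only on $A$ and $r$.

{\rm(i)} If $0\le v\le A$ and $-\Delta v+(A\delta)^{-2}1_{\{X>2\delta\}}v\le A$ in $B(0,r)$, then $v(X,0)\le C(\delta+|X|)$.

{\rm(ii)} Let $v\ge0$ satisfy $-\Delta v+(T(X)+A)v\ge0$ in $(-r,\delta)\times(-r,r)$, where $T\ge0$ is bounded and $\int_{-r}^\delta(\delta-X)T\,dX\le A$. If $v\ge1/A$ on $\{X=-r\}$, then $v\ge c(\delta-X)$ for $|y|\le r/2$.
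\end{lemma}

\section{Single-crowd model}\label{sec:one}

\subsection{The mean-field type control problem}

A representative pedestrian moves on $\T$ according to $dX_t=a(t,X_t)dt+dB_t$, where $B$ is a Wiener process and the feedback $a$ is bounded and measurable. The density of $X_t$ is $\mu_t$, and $\mu_0$ is bounded above and away from zero. Given a bounded final cost $\Psi$, the risk is
\[
J_T(a)=\mathbb E\left[\int_0^T\Big(\tfrac12|a(t,X_t)|^2+\gamma|\T|\,(\phi*\mu_t)(X_t)\Big)dt+\Psi(X_T)\right].
\]
The factor $|\T|$ keeps the number of pedestrians per unit area fixed when the torus changes. The cheapest feedback that keeps a positive density $\mu$ stationary is $\frac12\nabla\log\mu$. Its risk per unit time is
\[
\RR_\gamma(\mu):=\frac12\int_\T|\nabla\sqrt\mu|^2+\gamma|\T|\,[\mu,\mu].
\]
Scaling and a Lagrange multiplier for the mass turn $\RR_\gamma$ into
\[
\E(u;\T):=\ve^3\int_\T|\nabla u|^2+\frac12[u^2,u^2]-\int_\T u^2 .
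\]

\subsection{Crystallization}

\begin{theorem}\label{thm:main}
There is $\ve_0>0$ with the following property. For $0<\ve<\ve_0$ there are $\ell_*,p_*>0$ and a positive function $u_*$, invariant under all symmetries of the lattice $\ell_*\A$, such that
\begin{equation}\label{eq:main}
\E(u;\T)\ge-p_*|\T|
\end{equation}
for every flat two-dimensional torus $\T$ and every real $u\in H^1(\T)$. Equality holds if and only if $u=\pm u_*\circ g$ for a rigid motion $g$. As $\ve\to0$,
\[
\ell_*=1+2\bar s\ve+o(\ve),\qquad \sqrt3\,p_*=1-6\bar s\ve+o(\ve),\qquad \ve u_*(\ve\,\cdot)\to\psi\ \text{ in }H^1_{\rm loc}(\R^2),
\]
and the mean value of $u_*^2$ is $\bar m=2/\sqrt3+O(\ve)$.
\end{theorem}

The proof is in Section~\ref{sec:proof}. A torus is \emph{compatible} if its periods belong to a rotated copy of $\ell_*\A$.

\begin{remark}
A compactly supported perturbation of $u_*$ fits into a large compatible torus, and taking the modulus does not increase the energy. Hence $\ve^{-3/2}u_*$ is a nonconstant periodic infinite ground state in the sense of \cite[Definition 2.2]{LN}, for the potential $\phi$ and every chemical potential $\ve^{-3}>\ve_0^{-3}$. We do not classify all infinite ground states.
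\end{remark}

\begin{corollary}\label{cor:one}
For all large $\gamma$ there is $\ve<\ve_0$ with $4\gamma\ve^3=\bar m$. Put $\RR_*:=2\gamma(\bar m-p_*)/\bar m^2$.

{\rm(i)} On every flat torus, $\RR_\gamma(\mu)\ge\RR_*$ for all probability densities $\mu$. Equality holds exactly for the \emph{crystals} $\mu=(u_*\circ g)^2/(\bar m|\T|)$. Moreover $\min\RR_\gamma\to\RR_*$ as the shortest period of $\T$ tends to infinity.

{\rm(ii)} With $d_\gamma:=(\lh/(2\sqrt3\gamma))^{1/3}$, as $\gamma\to\infty$,
\[
\ell_*=1+2d_\gamma+o(d_\gamma),\qquad \RR_*=\tfrac{\sqrt3}2\gamma\,\big(1+6d_\gamma+o(d_\gamma)\big).
\]

{\rm(iii)} On a compatible torus, $|\inf J_T-T\RR_*|\le C$. If $J_T(a)\le\inf J_T+1$ and $\delta>0$, the times at which $\mu_t$ has $L^1$ distance more than $\delta$ from the set of crystals have measure at most $C_\delta$. The constants do not depend on $T$.
\end{corollary}

\begin{proof}
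The pair $(\ell_*,u_*)$ solves the cell problem \eqref{eq:cell} below. By Theorem~\ref{thm:main} all its solutions have the same $\bar m$, so by compactness $\bar m$ is continuous in $\ve$. Thus $\bar m/(4\ve^3)$ takes all large values. For $u^2=\bar m|\T|\mu$ we have
\[
\RR_\gamma(\mu)=\frac{2\gamma}{\bar m^2}\Big(\frac{\E(u;\T)}{|\T|}+\bar m\Big).
\]
This gives the inequality in (i) and its equality case. For the limit, cut off $u_*$ near the boundary of a Voronoi cell of the period lattice and normalize. Part (ii) follows from $\bar s\ve\sim d_\gamma$ and $\RR_*=\frac{\gamma}{2p_*}\big(1-(1-2p_*/\bar m)^2\big)$.

For (iii), expand $\int|a-\frac12\nabla\log\mu_t|^2\mu_t\ge0$ and use the Fokker--Planck equation:
\[
\frac12\int|a|^2\mu_t\ge\frac12\int|\nabla\sqrt{\mu_t}|^2+\frac12\frac d{dt}\int\mu_t\log\mu_t .
\]
Hence $J_T(a)\ge\int_0^T\RR_\gamma(\mu_t)dt-C$. Under the feedback $\nabla\log(u_*\circ g)$ the law converges exponentially fast to a crystal, so $\inf J_T\le T\RR_*+C$. Therefore $\int_0^T(\RR_\gamma(\mu_t)-\RR_*)dt\le C$ for the controls in question. The sublevel sets of $\RR_\gamma$ are compact in $L^1$, so the integrand has a positive lower bound at distance $\delta$ from the crystals.
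\end{proof}

\section{Multi-crowd model}\label{sec:many}

Consider the stationary version of the game in \cite{AD} between $M$ crowds, with aversion weight $1$ within a crowd and $q$ between crowds. Crowd $j$ minimizes $\RR_\gamma(\mu_j)+q\gamma|\T|\sum_{k\ne j}[\mu_j,\mu_k]$. As observed in \cite{LW,AD}, such a game has a potential, here
\[
\mathcal P(\mu_1,\dots,\mu_M):=\sum_j\RR_\gamma(\mu_j)+q\gamma|\T|\sum_{j<k}[\mu_j,\mu_k],
\]
whose minimizers are Nash equilibria.

\begin{corollary}
Let $0<q\le2$. Suppose that $\gamma':=\gamma(1+q(M-1)/2)$ is large enough for Corollary~\ref{cor:one} and that $\T$ is compatible with the corresponding lattice. Then $\mathcal P$ is minimal if and only if all $\mu_j$ equal one and the same crystal for $\gamma'$.
\end{corollary}

\begin{proof}
Let $\bar\mu$ be the average of the $\mu_j$ and $t:=\gamma(1-q/2)/\gamma'\in[0,1)$. Then
\[
\mathcal P=t\sum_j\RR_{\gamma'}(\mu_j)+(1-t)M\RR_{\gamma'}(\bar\mu)+\frac{1-t}2\int\Big(\sum_j|\nabla\sqrt{\mu_j}|^2-M|\nabla\sqrt{\bar\mu}|^2\Big).
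\]
The last integral is nonnegative by convexity, so a common crystal minimizes all three terms. At any minimizer $\bar\mu$ is therefore a crystal, and the last integral, which equals $\sum_j\int\bar\mu|\nabla\sqrt{\mu_j/\bar\mu}|^2$, vanishes.
\end{proof}

\section{Proof of the crystallization theorem}\label{sec:proof}

Constants $c,C>0$ and terms $o(1)$, which refer to $\ve\to0$, are uniform in the torus, the minimizer and the site under consideration. A quantity is \emph{negligible} if it is $O(\ve^n)$ for every $n$. Densities are identified with measures.

\subsection{The candidate}

Let $\T_\ell:=\R^2/\ell\A$, and let $(\ell_*,u_*)$, with $u_*\ge0$, attain
\begin{equation}\label{eq:cell}
-p_*:=\min\big\{\E(u;\T_\ell)/|\T_\ell|\ :\ 1\le\ell\le1.1,\ u\text{ has all symmetries of }\ell\A\big\}.
\end{equation}
Write $\ell_*=1+2\ve s_*$, $M_*=\int_{\T_{\ell_*}}u_*^2$ and $E_*=\E(u_*;\T_{\ell_*})+\frac12$, so that $\sqrt3p_*\ell_*^2=1-2E_*$.

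Copies of $\ve^{-1}\psi(\cdot/\ve)$ placed on $(1+2\ve\bar s)\A$ do not interact. They give $\sqrt3p_*\ge1-6\bar s\ve-C\ve^2$. The periodized kernel $\sum_{e\in\A}\phi(\cdot-\ell_*e)$ is at least $1$, so $E_*\ge\frac12(M_*-1)^2$. Hence
\begin{equation}\label{eq:up}
E_*/\ve+2s_*\le3\bar s+C\ve,\qquad \sigma:=p_*\ell_*/\sqrt3=\tfrac13+O(\ve).
\end{equation}
The periodized kernel is at least $2$ at distance more than $C\ve s_*$ from the lattice. Pairs of points that far apart on the torus thus have $u_*^2\otimes u_*^2$-measure at most $2E_*$. It follows that $s_*>0$, so $\ell_*$ is interior in \eqref{eq:cell}, and that some disc of radius $C\ve$ carries all but $O(\ve)$ of the mass. This disc meets its image under the rotation by $\pi/3$, so it lies within $C\ve$ of a lattice point.

The Euler--Lagrange operator commutes with the symmetries. So $u_*$ solves $\ve^3\Delta u_*=(\phi*u_*^2-1)u_*$ and is positive. By reflection it satisfies the Neumann condition on the Voronoi cells of $\ell_*\A$.

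\subsection{Sites and defects}

Let $\T$ be a torus with all periods longer than $100$. A minimizer $u$ of $\E(\cdot\,;\T)$ exists and has a strict sign; take $u>0$. Put $m=u^2$ and $W=\phi*m-1$. The equation $\ve^3\Delta u=Wu$ and the second variation in the direction $\chi u$ give, for Lipschitz $\chi$,
\begin{gather}
\ve^3\int|\nabla(\chi u)|^2+\int W\chi^2m=\ve^3\int|\nabla\chi|^2m,\label{eq:cac}\\
2[\chi m,\chi m]\ge-\ve^3\int|\nabla\chi|^2m.\label{eq:sec}
\end{gather}
If $\chi$ is supported in a disc of radius $\frac12$ and $|\chi|\le1$, then $\phi*m\ge\int\chi^2m$ on that disc. So \eqref{eq:cac} shows that $A=\sup_xm(B(x,\frac14))$ satisfies $A^2\le CA$: local masses are bounded. It also shows that $-\ve^3\Delta+W\ge0$, whence $m(B(x,1.1))\ge\frac12$ for all $x$.

\paragraph{Sites.} Let $\varrho=\ve^{1/4}$ and $S=\{x:m(B(x,\varrho))\ge\varrho^3\}$. By covering, $m(B(x,1)\setminus S)\le C\varrho$ for all $x$. Choose a maximal set of \emph{sites} $x_i\in S$ with mutual distances at least $1-4\varrho$. Their Voronoi cells satisfy $\V_i\subset B(x_i,3)$. Put $m_i=m1_{\V_i}$ and $M_i=m(\V_i)$.

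For $x\in S$ let $\pi_x$ be the probability density proportional to $\chi^2m$, where the cutoff $\chi$ equals $1$ on $B(x,\varrho)$ and $0$ off $B(x,2\varrho)$. By \eqref{eq:cac},
\begin{equation}\label{eq:pi}
[\pi_x,m]\le1+o(1).
\end{equation}
Let $\hat m_i$ be $m$ times a cutoff equal to $1$ on $B(x_i,1-4\varrho)$ and $0$ off $B(x_i,1-2\varrho)$. Let $\hat M_i$ be its mass and $f=\hat m_i-\hat M_i\pi_{x_i}$. Then $[f,f]=[\hat m_i,\hat m_i]-\hat M_i^2\le0$. Apply \eqref{eq:sec} to $f$ and to $f\pm\varrho^2\pi_x$. Its right side is $O(\ve^3\varrho^{-8})=O(\varrho^4)$, so $[f,f]\ge-C\varrho^4$ and $|[f,\pi_x]|\le C\varrho^2$. Since $1-\phi\ge0$ and $m_i\le\hat m_i$ on $S$, we obtain
\begin{equation}\label{eq:self}
[m_i,m_i]\ge M_i^2-C\varrho,\qquad [m_i,\pi_x]\ge M_i-C\varrho\quad\text{for }x\in S\cap B(x_i,1-4\varrho).
\end{equation}
In particular
\begin{equation}\label{eq:Ei}
E_i:=\frac12+\int_{\V_i}\Big(\ve^3|\nabla u|^2+\frac12(\phi*m)m-m\Big)\ge\frac12(M_i-1)^2-C\varrho .
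\end{equation}

\paragraph{Defects.} Add auxiliary points to the sites to get a maximal $0.95$-separated set, and take its Delaunay triangulation. For a triangle $\triangle$, let $\vartheta_\triangle$ be the sum of its angles at true sites and $e_\triangle:=p_*|\triangle|-\vartheta_\triangle/(4\pi)$. Then
\begin{equation}\label{eq:sum}
\E(u;\T)+p_*|\T|=\sum_iE_i+\sum_\triangle e_\triangle .
\end{equation}
Let $\beta=\sqrt\varrho$. A triangle is \emph{regular} if its vertices are sites with $(M_i-1)^2\le\beta$ and its sides are at most $1+\beta$. The other triangles are \emph{defects}, and $\mathcal N_1$ is their number.

All circumradii are at most $0.95$, so all angles lie in $[30^\circ,120^\circ]$. Compute each area from the largest angle. A triangle with an auxiliary vertex has $e_\triangle\ge0.95^2/4-5/24-o(1)\ge c$. The other triangles have sides at least $1-4\varrho$ and largest angle in $[60^\circ,118^\circ]$. For them $e_\triangle\ge-C\varrho$, and $e_\triangle\ge c\beta$ if a side exceeds $1+\beta$. Together with \eqref{eq:Ei}, this shows that the defects and their vertices contribute at least $c\beta\mathcal N_1$ to \eqref{eq:sum}.

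\paragraph{Centres.} Suppose that all triangles at $x_i$ are regular. Then $x_i$ has six neighbours $j\sim i$, in nearly regular position. By \eqref{eq:pi} and \eqref{eq:self}, no point of $S$ is within $1-4\varrho$ of both $x_i$ and $x_j$. Therefore
\begin{equation}\label{eq:conc}
S\cap\V_i\subset B(x_i,C\beta),\qquad m_i\big(B(x_j,1-4\varrho)\big)\le C\varrho .
\end{equation}
We now \emph{move} each site at distance at least $5$ from the defects to a minimum point, in $\overline B(x_i,0.05)$, of
\[
x\mapsto\int\min\big(\sqrt{\ve^2+|x-x'|^2}-0.2,\,0\big)\,m(x')\,dx' .
\]
By \eqref{eq:conc} the displacement is $O(\beta)$. We keep the combinatorics of the triangulation and use the Voronoi cells of the new sites. The sets $S\cap\V_i$ do not change, so \eqref{eq:Ei} and \eqref{eq:sum} remain valid.

For a moved site let $\ell_{ij}$ and $n_{ij}$ be the length and direction of $x_j-x_i$. Let $R_i$ be the rotation, defined modulo $\pi/3$, for which the six small angles from the $R_in_k$ to the $n_{ij}$ sum to zero. Put
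\[
v_i(z)=\ve u(x_i+\ve R_iz),\quad W_i(z)=\ve^{-1}W(x_i+\ve R_iz),\quad \Omega_i=\ve^{-1}R_i^{-1}(\V_i-x_i).
\]
Then $\Delta v_i=W_iv_i$. With $r_\ve=(0.04\,\ve^{-2}-1)^{1/2}$, the choice of $x_i$ gives
\begin{equation}\label{eq:centre}
\int_{|z|<r_\ve}\tau v_i^2=0 .
\end{equation}
Every point with $0.01\le|x-x_i|\le0.8$ has two groups within range, so $W\ge\frac12$ there. Apply \eqref{eq:cac}, first on this annulus and then with a cutoff around $x_i$. Since $M_i=1+o(1)$, we get
\begin{equation}\label{eq:far}
m\big(\{0.02\le|x-x_i|\le0.7\}\big)\le C\ve^3,\qquad [m_i,m_j]=o(1)\quad(j\sim i).
\end{equation}

We record a consequence of \eqref{eq:centre}.
\begin{itemize}
\item[(M)] Let $\ve\le r=o(1)$. If all but $o(1)$ of $m_i$ lies in $B(x_i,r)\setminus B$, where $B$ is a disc of radius at least $\frac12$, then ${\rm dist}(x_i,B^c)=o(r)$.
\end{itemize}
Otherwise $(x-x_i)\cdot n\le-cr$ on $B(x_i,r)\setminus B$, where $n$ points to the centre of $B$. One component of $\tau$ would then be at most $-c/2$ on almost all of the mass.

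\paragraph{Walls.} For moved neighbours $i,j$, slide a disc $B_{ij}$ of diameter one along the edge until
\begin{equation}\label{eq:bal}
m_i(B_{ij})=m_j(B_{ij}).
\end{equation}
Write its centre as $x_i+(\frac12+\ve s_{ij})n_{ij}$ and put $b_{ij}=s_{ij}-s_*$. By \eqref{eq:conc} we can take $\ve s_{ij}=O(\beta)$. Moreover
\[
\ell_{ij}-\ell_*=\ve(b_{ij}+b_{ji}),\qquad m_i(B_{ij})^2\le[m_i,m_j]=o(1).
\]
A site is \emph{inner} if its distance from the defects is at least $10$. For such a site write $s_i=(s_{ij})_{j\sim i}$ and $b_i=(b_{ij})_{j\sim i}$, and set
\[
F_i:=\frac{E_i-E_*}\ve+\sigma\sum_{j\sim i}b_{ij}-C_0\ve|b_i|^2 .
\]

\begin{proposition}\label{prop:coarse}
For a suitable constant $C_0$ and small $\ve$,
\[
\E(u;\T)+p_*|\T|\ge c\beta\mathcal N_1+\ve\sum_{i\ \rm inner}F_i .
\]
\end{proposition}

\begin{proof}
For a regular triangle with sides $\ell_1,\ell_2,\ell_3$, Taylor's formula gives
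\[
e_\triangle\ge-\frac{E_*}2+\sum_k\Big(\frac\sigma2(\ell_k-\ell_*)-C(\ell_k-\ell_*)^2\Big).
\]
Insert this in \eqref{eq:sum} and collect the terms $\ve F_i$. Apart from the contribution of the defects, $O(\mathcal N_1)$ terms remain. It suffices to show that each is at least $-o(\beta)$.

This is clear for $E_i$, for $E_*=O(\ve)$, for the squares, which are $O(\beta^2)$, and for edges between unmoved sites. If $i$ and $j$ were both moved, (M) with $r=C\beta$ and $B=B_{ij}$ gives $\ve b_{ij}\ge-o(\beta)$. If only $i$ was moved, (M) with $B=B(x_j,1-4\varrho)$ gives $\ell_{ij}-\ell_*\ge-o(\beta)$.
\end{proof}

\subsection{The shape of a group}

The candidate $u_*$, with the lattice points as sites and $s_{ij}=s_*$, also satisfies \eqref{eq:cac} and \eqref{eq:centre}--\eqref{eq:bal}, and has $F_i=0$. The arguments of this subsection and the next apply to it. We denote its rescaled objects by $v_*$, $W_*$ and $\Omega$.

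Fix a small $\eta>0$, to be chosen independently of $\ve$. A site is \emph{good} if it is inner and
\[
F_i\le1,\qquad |b_i|\le\eta,\qquad \|v_i-\psi\|_{L^2(\Omega_i)}\le\eta .
\]

\begin{proposition}\label{prop:shape}
We have $s_*\to\bar s$, $E_*/\ve\to\bar\lambda$ and $\|v_*-\psi\|_{H^1(\Omega)}\to0$. Every inner site has $F_i\ge-o(1)$. For small $\ve$, every inner site that is not good has $F_i\ge c_\eta>0$.
\end{proposition}

\begin{proof}
By \eqref{eq:far},
\begin{equation}\label{eq:low}
\frac{E_i}\ve\ge\int_{\Omega_i}|\nabla v_i|^2+\frac1{2\ve}\sum_{j\sim i}[m_i,m_j]-o(1).
\end{equation}
With \eqref{eq:up} this gives
\[
F_i\ge\int_{\Omega_i}|\nabla v_i|^2+\frac13\sum_js_{ij}-3\bar s-o(1)(1+|s_i|).
\]
The six discs $B_{ij}$ cover $\V_i\setminus B(x_i,r)$ for $r=7\ve(1+|s_i|)$. So (M) yields $s_{ij}\ge-o(1)(1+|s_i|)$.

Take a sequence of sites with $\ve\to0$ and $F_i\le1$. The last two bounds show that $s_i$ and $\|v_i\|_{H^1(\Omega_i)}$ are bounded. Along a subsequence $s_i\to s$, and the rescaled discs converge to half-planes. Since $m_i(B_{ij})\to0$, $v_i1_{\Omega_i}$ converges in $L^2$ to a normalized $v\in H^1_0(P(s))$. Lemma~\ref{lem:hex}(i) gives $\liminf F_i\ge0$.

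If $F_i\to0$, then $s_k=\bar s+n_k\cdot e$, $v=\psi(\cdot-e)$, and the Dirichlet integrals converge. By \eqref{eq:centre}, $e$ is a critical point of the even, strictly convex function $e\mapsto\int\sqrt{1+|z+e|^2}\,\psi^2$. So $e=0$. Applied to $u_*$, and combined with \eqref{eq:up}, this proves the first assertion. Applied to $u$, it proves the last.
\end{proof}

\subsection{The boundary layer}

Let $\kappa=\ve^{1/5}$. For an edge $ij$, use in $\Omega_i$ the coordinates $X=n_{ij}\cdot R_iz-s_{ij}$ and $y$, the component of $R_iz$ orthogonal to the edge. Define $(X',y')$ in $\Omega_j$ likewise, with $y'$ measured in the same direction as $y$. Put
\[
\tilde f(x,y):=\kappa^{-1}f(\kappa x,y).
\]

\begin{proposition}\label{prop:layer}
Let $\eta$ be small, and let all sites within distance $8$ of $x_i$ be good. Then the following hold on $\Omega_i$.

{\rm(i)} $M_i=1+O(\ve)$, $W_i\ge-C$ and $v_i\le C$. At any fixed positive distance from $P(s_i)$, $v_i$ and $\nabla v_i$ are negligible. At any fixed positive distance from the complement of $P(s_i)$, $W_i+(1-M_i)/\ve$ is negligible.

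{\rm(ii)} For each edge $ij$, $W_i\ge c\kappa^{-2}$ on $\{X\ge C\kappa\}$. Up to negligible terms, for $t\ge0$,
\[
v_i\le C(\kappa+|X|),\qquad \int_{X>\kappa t}v_i^2\le C\kappa^3e^{-ct},\qquad \int_{|X|<2\sqrt\kappa}|\nabla v_i|^2\le C\sqrt\kappa .
\]

{\rm(iii)} Every sequence of such edges with $\ve\to0$ has a subsequence along which $\tilde v_i\to U_1(x)g_1(y)$ and $\tilde v_j\to U_2(x')g_2(y')$, in $L^2$ on every half-plane $\{x>-L\}$. Here $(U_1,U_2)$ is a profile pair, and $g_k\ge0$ has unit $L^2$ norm and vanishes off the limiting side. For $y$ in the interior of that side, $\tilde v_i$ converges locally uniformly and $\kappa^2W_i(\kappa x,y)\to V_1(x)$ locally uniformly.
\end{proposition}

\begin{proof}
\emph{Step 1: tails.} Near $x_i$ all edges have length $1+O(\ve)$, and each site has all but $o(1)$ of its mass within distance $C\ve$. Hence $W_i\ge1/(2\ve)$ for $R\le|z|\le0.8/\ve$, with $R$ a large constant. Iterating \eqref{eq:cac} and using interior elliptic estimates, $v_i$ and $\nabla v_i$ are negligible for $2R\le|z|\le0.7/\ve$. The same holds at nearby sites. On $B(0,4R)$, up to an error negligible in Lipschitz norm,
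\[
W_i=\sum_{j\sim i}V_{ij}-\lambda_i,\qquad \lambda_i=\frac{1-M_i}\ve,\qquad
V_{ij}(z)=\frac1\ve\int_{|z'|<3R}1_{\{X+X'>\ve\Theta(y-y')\}}\,v_j^2\,dz',
\]
where $\Theta(y)=\ve^{-2}(1-\sqrt{1-\ve^2y^2})$. Test the equation with $v_i$ times a cutoff. Using \eqref{eq:low} and $F_i\le1$, we get $|\lambda_i|\le C$. So $W_i\ge-C$, and $v_i\le C$ by the local bound for subsolutions. It also follows that $|\partial_yV_{ij}|\le C$.

\emph{Step 2: the width is $O(\kappa)$.} Call the ends of the edge $1$ and $2$, and omit negligible terms. Let
\[
T_1(X)=\frac1\ve\int_{|z'|<3R,\ X'>-X}v_2^2,
\]
and define $T_2$ symmetrically. These functions are nondecreasing, and $T_1(X-C\ve)\le V_{12}\le T_1(X)$. By \eqref{eq:bal}, $T_1(-C\ve)\le T_2(0)$.

Define $\delta_k>0$ by $T_k(\delta_k)=\delta_k^{-2}$. Then $\delta_k\ge c\sqrt\ve$. Since the sites are good, $\delta_k$ is as small as we wish when $\eta$ and $\ve$ are small. So $W_k\ge c\delta^{-2}$ on $\{X\ge2\delta\}$ for every $\delta\ge\delta_k$. By \eqref{eq:cac} there is a constant $A$ such that
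\begin{equation}\label{eq:half}
\int_{X>t+A\delta}v_k^2\le\frac12\int_{t<X<t+A\delta}v_k^2\qquad(t\ge2\delta,\ \delta\ge\delta_k).
\end{equation}
Iterating this with $k=2$, and using $T_1(-C\ve)\le\delta_2^{-2}$, we find
\begin{equation}\label{eq:T}
T_1(X)\le C\delta_2^{-2}e^{cX/\delta_2}\le CX^{-2}\qquad(X\le-C\ve).
\end{equation}
This applies to all six walls at both ends. Thus $W_k$ is locally bounded inside its hexagon, and by Harnack's inequality $v_k\ge c$ on compact subsets of it.

Suppose, by symmetry, that $\delta_1\le\delta_2$. Then \eqref{eq:T} and the bound $T_1\le\delta_1^{-2}$ for $X\le\delta_1$ give $\int_{-1}^{\delta_1}(\delta_1-X)T_1\,dX\le C$. Lemma~\ref{lem:bar}(ii), with $r=\bar s/4$, yields $v_1\ge c(\delta_1-X)$ along the middle of the side. Hence
\[
\delta_2^{-2}=T_2(\delta_2)\ge c\,\delta_2^3/\ve,\qquad\text{that is,}\qquad\delta_1\le\delta_2\le C\kappa .
\]

\emph{Step 3: the bounds.} We may now take $\delta=C\kappa$. Lemma~\ref{lem:bar}(i) gives $v_k\le C(\kappa+|X|)$, and \eqref{eq:half} then gives the exponential decay in (ii). The gradient bound follows from \eqref{eq:cac} with a cutoff of width $\sqrt\kappa$. Consequently
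\[
T_k(\kappa x)\le C\kappa^{-2}(1+x_+)^3e^{-cx_-}.
\]
These bounds and interior estimates prove the rest of (i). Lemma~\ref{lem:bar}(ii), now with $\delta=\kappa$, gives $v_k\ge c(\kappa-X)$ along the middle of the side for both $k$.

\emph{Step 4: the limit.} Pass to a subsequence along which the two hexagons converge. Near a compact part of the open limiting side the other five walls are negligible, so $|\partial_yW_k|\le C$. By Kato's inequality,
\[
-\Delta|\partial_yv_k|+W_k|\partial_yv_k|\le C .
\]
As $\partial_yv_k$ is bounded in $L^2$, it is locally bounded there, and Lemma~\ref{lem:bar}(i) gives $|\partial_yv_k|\le C(\kappa+|X|)$. Interior estimates on discs of radius $\kappa$ give $|\partial_Xv_k|\le C_L$ for $|X|\le L\kappa$.

So $\tilde v_k$ is locally equi-Lipschitz for $y$ inside the side, and a subsequence converges locally uniformly. For $y$ outside the closed side, $\tilde v_k\to0$ by (i). By (ii) the convergence holds in $L^2(\{x>-L\})$, and the limits are nonzero by Step 3. Hence $\kappa^2T_k(\kappa x)$ converges to the function $V_k(x)$ obtained by integrating the square of the other limit over $\{x'>-x\}$. The equation
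\[
\partial_x^2\tilde v_k+\kappa^2\partial_y^2\tilde v_k=\kappa^2W_k\tilde v_k
\]
becomes $\partial_x^2\tilde v=V_k\tilde v$. Its solutions that decay at $+\infty$ are proportional to each other, so the limit is a product. Finally, \eqref{eq:bal} gives $V_1(0)=V_2(0)$.
\end{proof}

For the candidate, the limit of the equation inside $H$ shows that $W_*\to-\bar\lambda$ locally uniformly in $H$. Also $W_*\to\infty$ uniformly on $\Omega$ outside any neighbourhood of $\overline H$.

We shall prove Theorem~\ref{thm:main} by contradiction, so we may work along a subsequence $\ve\to0$. We fix one along which $\tilde v_*\to U(x)g(y)$. By symmetry $(U,U)$ is a profile pair, the same for all edges. Let $\theta$ be its constant in Lemma~\ref{lem:prof}. It does not depend on $\eta$.

\subsection{Comparison with the crystal}

A site $i$ is \emph{deep} if all sites within distance $15$ are good. Its \emph{patch} consists of the sites at graph distance at most $3$. Only those at graph distance at most $2$ interact with $\V_i$.

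For $j$ in the patch we map $\Omega$ onto $\Omega_j$ so that the walls correspond. Let $A_k$ be the affine map that takes the two side lines at the $k$th corner of $\Omega$ to those of $\Omega_j$ and preserves signed distances to them. Let $\hat\chi_k$ be $\chi_k$ dilated from $H$ to $\Omega$. Put
\[
\Phi_j(z)=z+Y_{b_j}(z)+\sum_k\hat\chi_k(z)(A_kz-z),\qquad \Xi_j=x_j+\ve R_j\Phi_j .
\]
The last sum is supported in $\{|z|\ge0.4/\ve\}$ and its $z$-derivatives are $O(\ve)$. For small $\eta$, $\Phi_j:\Omega\to\Omega_j$ is a diffeomorphism. On $\Omega$ define
\[
w_j=(\det D\Phi_j)^{1/2}\,v_j\circ\Phi_j,\qquad \xi_j=w_j-v_*,\qquad \nu_j=w_j^2-v_*^2,
\]
\[
N_j^2=|b_j|^2+\int_\Omega\big(|\nabla\xi_j|^2+(1+W_*^+)\xi_j^2\big),\qquad \NN_i^2=\sum_{j\in\rm patch}N_j^2 .
\]
For $j\sim i$ let $D_{ij}$ be the integral of $|\nabla\xi_i|^2+W_*^+\xi_i^2$ over the part of the strip $\{|X|<\sqrt\kappa\}$ in the $60^\circ$ sector facing $j$. Here and below $X=n_k\cdot z-s_*$ is the coordinate of the crystal. The six regions are disjoint.

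By \eqref{eq:Y}, $\Phi_j$ preserves the normal coordinate near each side up to $O(\ve)$. Thus $w_j$ satisfies the same bounds as $v_*$ in Proposition~\ref{prop:layer}(i),(ii).

Write the positions in the patch as a rigid motion of $\ell_*e_j+\ve d_j$, with $e_j\in\A$. Let $\omega$ be the vector of all $d_j$ and of all differences $b_{jj'}-b_{j'j}$ along edges of the patch. We treat $\omega$ as a free parameter, with $\omega=0$ for the crystal. It determines smoothly the numbers $b_{jj'}$ and the maps $\Xi_j$ at graph distance at most $2$. The side lengths of the triangles determine the patch, so for a suitable rigid motion
\[
|\omega|\le C\sum_{j\in\rm patch}|b_j|\le C\min(\eta,\NN_i).
\]
Finally, put
\[
I^\omega_j(f,f')=\frac1\ve\iint_{\Omega^2}\phi(\Xi_iz-\Xi_jz')f(z)f'(z')\,dz\,dz',\qquad Z_{ij}=I^0_j(\nu_i,v_*^2).
\]
Because $v_*$ is symmetric, $N_j$, $D_{ij}$ and $Z_{ij}$ do not depend on the choice of frames, and $I_j^0(v_*^2,\nu_j)=Z_{ji}$. Proposition~\ref{prop:layer} gives
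\begin{equation}\label{eq:small}
N_j\le C,\qquad D_{ij},D_{ji}=O(\sqrt\kappa),\qquad Z_{ij},\ Z_{ji},\ I_j^\omega(\nu_i,\nu_j)=O(\kappa)\quad(j\ne i).
\end{equation}

\begin{lemma}[Dependence on the geometry]\label{lem:geo}
The function $\omega\mapsto I^\omega_j(v_*^2,v_*^2)$ is $C^{1,1}$, with first and second derivatives $o(1)$. Moreover,
\[
|I_j^\omega(\nu_i,v_*^2)-Z_{ij}|+|I_j^\omega(v_*^2,\nu_j)-Z_{ji}|\le o(1)\NN_i^2 .
\]
Up to $o(1)\NN_i^2$, the term $I_j^\omega(\nu_i,\nu_j)$ equals $\ve^{-1}(\int\nu_i)^2$ if $j=i$, and zero if $j$ is neither $i$ nor a neighbour of $i$.
\end{lemma}

\begin{proof}
Since $\nabla\phi$ is a finite measure, $\int_\Omega\phi(\Xi_iz-\Xi_jz')f'(z')dz'$ is Lipschitz in $\omega$ with constant $\ve^{-C}\|f'\|_\infty$. Similarly, the second derivatives of $I_j^\omega(f,f')$ are bounded by $\ve^{-C}\|f\|_{C^1}\|f'\|_{C^1}$. To see this, mollify $\phi$ and integrate by parts once in $z$; the interior and boundary terms then involve only $\nabla\phi$.

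Split each factor with a smooth cutoff that equals $1$ within distance $r_0$ of $H$ and $0$ beyond $2r_0$. Here $r_0$ is a small constant and $\eta\ll r_0$. Write $\nu_j=(w_j+v_*)\xi_j$. The outer parts of $w_j$ and $v_*$ are negligible in $C^1$, so by the bounds above they do not affect the assertions.

On the inner parts the kernel is identically $1$ if $j=i$, and identically $0$ if $j$ is further away than a neighbour. For $j\sim i$ it vanishes unless $z$ and $z'$ are both near the facing sides. There we use \eqref{eq:Y}, the identity $\ell_{ij}=1+\ve(s_{ij}+s_{ji})$, and the fact that the frames are aligned with the edge up to $O(\ve)$. Expanding $|\Xi_iz-\Xi_jz'|^2$ and solving for $X'$, we find that the kernel is
\begin{equation}\label{eq:ker}
1\{X'>-X+\ve\Theta_\omega(z,y')\},
\end{equation}
where $\Theta_\omega$ and its derivatives in all variables are bounded uniformly in $\ve$.

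Let $f'$ be the inner part of $v_*^2$. The potential it creates at $z$ has $\omega$-derivative
\[
-\int\partial_\omega\Theta_\omega\;f'(-X+\ve\Theta_\omega,y')\,dy' .
\]
This is bounded and tends to zero for $X<0$, while $w_i+v_*$ is bounded and tends to zero for $X>0$. Their product is therefore $o(1)$ in $L^2$. This proves the claim on first derivatives and bounds the first difference by $o(1)|\omega|\|\xi_i\|_2$. The second difference is symmetric. A further derivative produces a term of the same kind and a term with $\ve\,\partial_{X'}f'$, which is $O(\ve)$ in $L^1$.
\end{proof}

\begin{lemma}[Stability of an edge]\label{lem:bond}
If $i$ is deep and $j\sim i$, then
\[
I_j^\omega(\nu_i,\nu_j)\ge-\theta(D_{ij}+D_{ji})-o(1)\NN_i^2 .
\]
\end{lemma}

\begin{proof}
Suppose that along a sequence of edges, with $\NN=\NN_i>0$,
\begin{equation}\label{eq:contra}
I_j^\omega(\nu_i,\nu_j)+\theta(D_{ij}+D_{ji})\le-c\NN^2 .
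\end{equation}
By \eqref{eq:small}, $\NN^2\le C\kappa$. In particular $b_i,b_j\to0$, so $\tilde w_i$ and $\tilde w_j$ have the limits $U_1g_1$ and $U_2g_2$ of Proposition~\ref{prop:layer}(iii). Also
\[
\int|\partial_x\tilde\xi_i|^2\,dx\,dy\le\NN^2/\kappa\le C,
\]
so $U_1'g_1-U'g\in L^2(\R^2)$. Letting $x\to-\infty$ gives $\alpha_1g_1=\alpha g$. Hence $\alpha_1=\alpha$ and $g_1=g$, and likewise at $j$. By Lemma~\ref{lem:prof}(i), both $\tilde w_i$ and $\tilde w_j$ converge to $Ug$.

Set $\zeta_l=\kappa^{1/2}\tilde\xi_l/\NN$ for $l=i,j$. Then $\int(|\partial_x\zeta_l|^2+\kappa^2W_*^+\zeta_l^2)\le1$. As $\kappa^2W_*\ge c$ for $x\ge C$, we have $\int\zeta_l(x,y)^2dy\le C(1+|x|)$ on any fixed rectangle in the variable $z$. Pass to weak limits $\zeta_l^\infty$ and put $\bar\zeta_l(x)=\int g\zeta_l^\infty dy$. Lower semicontinuity and the Cauchy--Schwarz inequality give
\[
\liminf\NN^{-2}(D_{ij}+D_{ji})\ge D(\bar\zeta_i)+D(\bar\zeta_j).
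\]
By \eqref{eq:ker} and $\ve=\kappa^5$, after discarding the outer parts,
\[
\NN^{-2}I_j^\omega(\nu_i,\nu_j)=\iint_{x+x'>\kappa^4\Theta_\omega}\big((\tilde w_i+\tilde v_*)\zeta_i\big)(x,y)\,\big((\tilde w_j+\tilde v_*)\zeta_j\big)(x',y')+o(1).
\]
If $\max(|x|,|x'|)\in[L,L+1]$ on the domain of integration, then one of $x,x'$ exceeds $L-1$. By Proposition~\ref{prop:layer}(ii), such points contribute at most a polynomial in $L$ times $e^{-cL}$, up to negligible terms. On bounded sets we combine strong and weak convergence. The right side thus tends to
\[
4\iint_{x+x'>0}(U\bar\zeta_i)(x)\,(U\bar\zeta_j)(x')\,dx\,dx' .
\]

It remains to linearize \eqref{eq:bal}. Near $H$, the set $\Xi_l^{-1}B_{ij}$ has the form $\{X>\ve\Theta'_\omega(y)\}$, as in \eqref{eq:ker}. So the integral of $v_*^2$ over it differs by $O(\ve|\omega|)$ from its value at $\omega=0$, which is the same for $l=i$ and $l=j$. The integral of $\nu_l$ over this set is
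\[
\kappa^{5/2}\NN\Big(2\int_0^\infty U\bar\zeta_l+o(1)\Big).
\]
Since $\ve|\omega|\le C\kappa^5\NN$, \eqref{eq:bal} gives $\int_0^\infty U\bar\zeta_i=\int_0^\infty U\bar\zeta_j$. Lemma~\ref{lem:prof}(ii) now contradicts \eqref{eq:contra}.
\end{proof}

\begin{lemma}[Stability of a group]\label{lem:site}
Let
\[
Q_i=\tfrac12K''_{b_i}(v_*)+2K'_{b_i}(v_*,\xi_i)+\int_\Omega\big(|\nabla\xi_i|^2+W_*\xi_i^2\big).
\]
There is $c_0>0$, independent of $\eta$, such that for small $\eta$ and $\ve$ every deep site satisfies
\[
Q_i+\frac1{2\ve}\Big(\int\nu_i\Big)^2\ge\theta\sum_{j\sim i}D_{ij}+c_0N_i^2 .
\]
\end{lemma}

\begin{proof}
Regard $Q=Q_i$, $\mathcal D=\sum_jD_{ij}$ and $N^2=N_i^2$ as quadratic forms in arbitrary $(b,\xi)\in\R^6\times H^1(\Omega)$. Put
\[
\Gamma(b,\xi)=\Big(\int v_*\xi,\ \int_{|z|<r_\ve}\big((D\tau\,Y_b)v_*^2+2\tau v_*\xi\big)\Big).
\]
We claim that there are $c,C$ such that, for small $\ve$,
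\begin{equation}\label{eq:coer}
Q-\theta\mathcal D+C|\Gamma|^2\ge cN^2 .
\end{equation}
Otherwise there is a sequence with $\ve\to0$, $N=1$, $\Gamma\to0$ and $\limsup(Q-\theta\mathcal D)\le0$. Since $W_*\to\infty$ away from $\overline H$, a subsequence of $\xi$ converges, strongly in $L^2$ and weakly in $H^1_{\rm loc}$, to an element of $H^1_0(H)$. We may assume that $b$ converges too. The limit pair satisfies the constraints of Lemma~\ref{lem:hex}(ii).

The strips defining $\mathcal D$ eventually avoid every compact subset of $H$, and $v_*\to\psi$ strongly in $H^1$. So $\liminf(Q-\theta\mathcal D)$ is at least the form in Lemma~\ref{lem:hex}(ii), and the limit pair must be zero. But then $Q-\theta\mathcal D\ge(1-\theta)N^2-o(1)$, a contradiction.

At a deep site, $\|\xi_i\|_2\le C\eta$ and $2\int v_*\xi_i=\int\nu_i-\|\xi_i\|_2^2$. Condition \eqref{eq:centre} reads $\int_{|z|<r_\ve}\tau(z+Y_{b_i})w_i^2=0$. Expanding it gives $|\Gamma(b_i,\xi_i)|\le|\int\nu_i|+C\eta N_i$. The lemma follows from \eqref{eq:coer}.
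\end{proof}

\begin{proposition}\label{prop:fine}
Fix $\eta$ small enough. For every deep site,
\[
F_i\ge\frac{c_0}2N_i^2-o(1)\NN_i^2+L_i+\frac12\sum_{j\ne i}(Z_{ji}-Z_{ij})+\frac\theta2\sum_{j\sim i}(D_{ij}-D_{ji}).
\]
Here $L_i$ is a linear combination of the $b_{jj'}$ in the patch. Its coefficients do not depend on $i$, are invariant under rotation by $\pi/3$, are $o(1)$, and sum to zero.
\end{proposition}

\begin{proof}
Let $K^\omega$ be the Dirichlet integral over $\Omega_i$, expressed in terms of $w_i$. It differs from $K_{b_i}$ only by terms supported in $\{|z|\ge0.4/\ve\}$, with smooth coefficients of size $O(\ve|\omega|)$. By definition,
\begin{equation}\label{eq:F}
F_i=K^\omega(w_i)-K^0(v_*)+\frac12\sum_j\big(I_j^\omega(w_i^2,w_j^2)-I_j^0(v_*^2,v_*^2)\big)-\frac1\ve\int\nu_i+\sigma\sum_{j\sim i}b_{ij}-C_0\ve|b_i|^2 .
\end{equation}
Let $G(\omega)$ be the right side with every $w_j$ replaced by $v_*$. By Lemma~\ref{lem:geo},
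\[
G(\omega)=K_{b_i}(v_*)-K_0(v_*)+\sigma\sum_{j\sim i}b_{ij}+G_1(\omega),\qquad G_1(0)=0,\quad\|G_1\|_{C^{1,1}}=o(1).
\]
The differential at $0$ of $\omega\mapsto(b_{jj'})$ does not depend on $\ve$, and its kernel consists of the infinitesimal rigid motions. The function $G_1$ is invariant under rigid motions. So $DG_1(0)\omega$ is a linear combination of the $b_{jj'}$ with coefficients $o(1)$, up to $o(1)|\omega|^2$. By averaging we can take these coefficients rotation invariant. Furthermore $K'_b(v_*)\to K'_b(\psi)=-\frac13\sum_kb_k$ by Lemma~\ref{lem:hex}(i), and $\sigma\to\frac13$. Hence
\[
G(\omega)=L_i+\tfrac12K''_{b_i}(v_*)+O(|b_i|^3)+o(1)|\omega|^2,
\]
where $L_i$ has rotation invariant coefficients of size $o(1)$.

To find their sum, take the dilated lattice with all $b_{jj'}=t$. Transporting $v_*$ to its cells gives a symmetric function on $\T_\ell$, with $\ell=\ell_*+2\ve t$, which is admissible in \eqref{eq:cell}. For this function $0\le\E+p_*|\T_\ell|=\ve G+O(t^2)$. As $t$ can have either sign, the coefficients sum to zero.

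Now expand \eqref{eq:F} with $w_j=v_*+\xi_j$. We have $\sum_jZ_{ij}-\ve^{-1}\int\nu_i=\int W_*\nu_i$. The Neumann problem for $v_*$ gives $K^0(v_*,\xi_i)+\int W_*v_*\xi_i=0$. Using Lemma~\ref{lem:geo} we arrive at
\[
F_i=L_i+\frac12\sum_{j\ne i}(Z_{ji}-Z_{ij})+Q_i+\frac1{2\ve}\Big(\int\nu_i\Big)^2+\frac12\sum_{j\sim i}I_j^\omega(\nu_i,\nu_j)+O(\eta)N_i^2+o(1)\NN_i^2 .
\]
The term $O(\eta)N_i^2$ is the Taylor remainder of $K_{b_i}$. Apply Lemmas~\ref{lem:bond} and~\ref{lem:site}, and choose $\eta$ small in terms of $c_0$.
\end{proof}

\subsection{Conclusion}

The asymptotics in Theorem~\ref{thm:main} follow from Propositions~\ref{prop:shape} and~\ref{prop:layer}(i). Rigid motions of $u_*$ clearly give equality in \eqref{eq:main}.

Suppose that the rest of the theorem fails along a sequence $\ve\to0$. Passing to a finite cover, we may assume that the torus has periods longer than $100$. There is then a positive minimizer $u$ with $\E(u;\T)\le-p_*|\T|$ which is not a rigid motion of $u_*$.

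Let $\mathcal N_2$ be the number of inner sites that are not good. Only $O(\mathcal N_1+\mathcal N_2)$ sites lie within any fixed distance of a site that is not deep. Sum Proposition~\ref{prop:fine} over the deep sites.
\begin{itemize}
\item The terms in $Z$ and $D$ cancel between pairs of deep sites.
\item Lattice translations and rotations by $\pi/3$ act transitively on directed edges. So each $b_{jj'}$ surrounded by deep sites has total coefficient zero in $\sum_iL_i$.
\item The errors $o(1)N_j^2$ at deep sites are absorbed by $\frac{c_0}2N_j^2$.
\end{itemize}
There remain $O(\mathcal N_1+\mathcal N_2)$ terms, each $o(1)$ by \eqref{eq:small} and the bound on the coefficients of $L_i$. For the inner sites that are not deep we use Proposition~\ref{prop:shape}. Since $\ve\ll\beta$, Proposition~\ref{prop:coarse} gives, for small $\ve$,
\[
0\ge\E(u;\T)+p_*|\T|\ge c\beta\mathcal N_1+\frac{c_\eta}2\,\ve\mathcal N_2+\frac{c_0}4\,\ve\sum_{i\ \rm deep}N_i^2 .
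\]
So there are no defects, every site is deep, and every $N_i$ vanishes. All triangles are then equilateral with side $\ell_*$, and the sites form a rigid copy of $\ell_*\A$. Every $\Phi_i$ is the identity and every $v_i$ equals $v_*$ on $\Omega$. Thus $u$ is a rigid motion of $u_*$, a contradiction. \qed

\section{Appendix}

\subsection{Proof of Lemma \ref{lem:hex}}

We use three classical facts about the first Dirichlet eigenvalue $\lambda_1$.
\begin{itemize}
\item It is convex under Minkowski combinations of convex domains \cite{BL}.
\item In the plane, $\lambda_1(O)\ge\pi j_0^2/|O|$, where $j_0^2$ is the eigenvalue of the unit disc (Faber--Krahn; see \cite{He}).
\item Its derivative under a deformation of a convex domain is minus the boundary integral of the normal velocity times the squared gradient of the normalized eigenfunction (Hadamard; see \cite{He}).
\end{itemize}

Since $P((1-t)s+ts')\supset(1-t)P(s)+tP(s')$, the function $\lambda(s)+\frac13\sum s_k$ is convex. It is smooth near $(\bar s,\dots,\bar s)$, because the forms $K_b$ are smooth in $b$. By scaling and symmetry this point is critical, with value $3\bar s$. We show that the Hessian of $\lambda$ there is positive definite modulo translations, which proves (i).

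The Hessian is a symmetric circulant matrix. It is positive on $(1,\dots,1)$ by scaling and vanishes on translations. Its two remaining eigenvalues belong to
\[
(b_0,\dots,b_5)=(0,1,-1,0,1,-1)\qquad\text{and}\qquad(1,-1,1,-1,1,-1).
\]
For such $b$ let $(\lambda_t,\psi_t)$ be the first eigenpair of the hexagon with sides moved by $tb$. Then $\dot\lambda_0=0$. The function $w_t=\psi_t\circ({\rm id}+tY_b)$ is smooth in $t$ with values in $H^2(H)$, by $H^2$ regularity on convex domains \cite{Gv}. Let $y$ be arc length on a side and $Y^\parallel$ the tangential part of $Y_b$. Hadamard's formula and \eqref{eq:Y} give
\[
\dot\lambda_t=-\sum_kb_k\int_{S_k}(\partial_nw_t)^2\,(1+t\,\partial_yY^\parallel)\,dy .
\]
The function $\zeta=\dot w_0-Y_b\cdot\nabla\psi\in H^1(H)$ solves $-\Delta\zeta=\bar\lambda\zeta$. On $S_k$ we have $\partial_n^2\psi=0$, so
\[
\zeta=-b_k\partial_n\psi,\qquad\partial_n\zeta=\partial_n\dot w_0-Y^\parallel\partial_y\partial_n\psi .
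\]
Near a corner, $\psi$ and $\dot w_0$ solve the Helmholtz equation with Dirichlet data in a sector of opening $2\pi/3$. Their derivatives of order $l$ are $O(r^{3/2-l})$ at distance $r$ from the corner. So Green's formula and integration by parts along the sides produce no corner terms, and
\[
\int_H\big(|\nabla\zeta|^2-\bar\lambda\zeta^2\big)=-\sum_kb_k\int_{S_k}\Big(\partial_n\psi\,\partial_n\dot w_0+\tfrac12(\partial_n\psi)^2\partial_yY^\parallel\Big)dy=\tfrac12\ddot\lambda_0 .
\]

For the first vector, $\zeta$ is odd across both coordinate axes and vanishes on $S_0$. For the second, it is odd across the three long diagonals of $H$. These lines cut $H$ into four or six congruent pieces. On the piece adjacent to $S_1$, $\zeta$ vanishes on the boundary except on $S_1$, where it is nonzero. Even reflection in $S_1$ gives an $H^1_0$ function on a domain of area at most $|H|/2=\sqrt3\bar s^2$. Its Rayleigh quotient is at least
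\[
\frac{\pi j_0^2}{\sqrt3\,\bar s^2}>\frac{j_0^2}{\bar s^2}\ge\bar\lambda,
\]
the last inequality because $B(0,\bar s)\subset H$. Hence $\ddot\lambda_0>0$.

For (ii), fix any $b$. The form is strictly convex in $\xi\perp\psi$. By second-order perturbation theory its minimum is $\frac12\ddot\lambda_0$, attained at $\xi=\partial_t\mathcal U_{tb}\psi_t|_{t=0}$. So it is nonnegative, and vanishes only if $\xi$ is this minimizer and $b_k=n_k\cdot e$ for some $e$. In that case the second constraint says
\[
0=\partial_t\int\tau(z)\psi(z-te)^2dz\Big|_{t=0}=\int(D\tau\,e)\,\psi^2 .
\]
Since $D\tau$ is positive definite, $e=0$, and so $(b,\xi)=0$. \qed

\subsection{Proof of Lemma \ref{lem:prof}}

(i) We use the sliding method \cite{BN}. Let $(U_1,U_2)$ be a profile pair with slopes $-\alpha$. The functions $\hat U_1=U(\cdot-t)$ and $\hat U_2=U(\cdot+t)$ solve the differential equations in \eqref{eq:prof}, with $\hat V_1=V(\cdot-t)$ and $\hat V_2=V(\cdot+t)$. Let $\mathcal O$ be the set of $t$ such that
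\[
\inf_{x\le0}(\hat U_1-U_1)>0,\quad\inf_{x\le0}(U_2-\hat U_2)>0,\quad V_1(0)>\hat V_1(0),\quad V_2(0)<\hat V_2(0).
\]
It is open because $U$ is Lipschitz, and it is bounded below. It contains all large $t$ because the slopes agree. For $t\in\mathcal O$ we have $V_1\ge\hat V_1$ and $V_2\le\hat V_2$ on $[0,\infty)$. The maximum principle then gives
\begin{equation}\label{eq:ord}
U_1\le\hat U_1,\qquad U_2\ge\hat U_2\qquad\text{on }\R .
\end{equation}
These inequalities persist at $t=\inf\mathcal O$.

Suppose that $U_2\not\equiv\hat U_2$ for this $t$. Then $V_1\ge\hat V_1$, strictly for large $x$, so
\[
U_1'\hat U_1-U_1\hat U_1'=-\int_x^\infty(V_1-\hat V_1)U_1\hat U_1<0 .
\]
Thus $U_1/\hat U_1$ decreases strictly from $1$. The left side tends to $-\alpha\lim_{x\to-\infty}(\hat U_1-U_1)$ at $-\infty$, so this limit of $\hat U_1-U_1$ is positive. In the same way, $U_1\not\equiv\hat U_1$ implies $U_2>\hat U_2$, with a positive gap at $-\infty$.

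So either both inequalities in \eqref{eq:ord} are identities, or $\inf\mathcal O\in\mathcal O$, which is impossible. Finally, $V_1(0)=V_2(0)$ forces $t=0$.

(ii) The function $G=-U'>0$ satisfies $-G''+VG=2U\int_{-x}^\infty UG$. Let $\mathcal B(\zeta_1,\zeta_2)$ be the left side of the asserted inequality. For compactly supported $\zeta_k=Gf_k$, integration by parts gives
\begin{multline*}
D(\zeta_1)+D(\zeta_2)+\mathcal B(\zeta_1,\zeta_2)=\int G^2\big(f_1'^2+f_2'^2\big)\\
+2\iint_{x+x'>0}(UG)(x)(UG)(x')\big(f_1(x)+f_2(x')\big)^2dx\,dx' .
\end{multline*}
In the Hilbert space with squared norm $D$ we have $\zeta(x)^2\le C(1+|x|)D(\zeta)$. Hence $\mathcal B$ is weakly continuous on bounded sets, by dominated convergence. Also $\zeta(x)^2=o(|x|)$, so compactly supported functions are dense.

By Fatou's lemma the identity extends to the whole space with $\ge$ in place of $=$. Its left side is therefore nonnegative and vanishes only if $\zeta_1=-\zeta_2\in\R G$. The constraint excludes every such pair except zero. The minimum of $\mathcal B$ over the constrained unit ball is attained, so it is larger than $-1$. \qed

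\subsection{Proof of Lemma \ref{lem:bar}}

(i) With $t=X-2\delta$, put
\[
f=5A^2\delta^2+\begin{cases}5A\delta\,e^{-t/(A\delta)},&t\ge0,\\ 5A\delta-5t-\frac52t^2,&t\le0.\end{cases}
\]
On $B(0,r)$, $f$ is positive and $C^1$, and $-f''+(A\delta)^{-2}1_{\{t>0\}}f=5$. The maximum principle gives $v\le Ar^{-2}(|z|^2+f)$.

(ii) Let $k=\pi/(2r)$, and solve $f''=(T+A+k^2)f$ with $f(\delta)=0$ and $f'(\delta)=-1$. Convexity and Gronwall's lemma, applied to $f/(\delta-X)$, give $\delta-X\le f\le C(\delta-X)$. The maximum principle gives $v\ge cf(X)\cos(ky)$. \qed

\end{document}
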